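# The Complete Tradeoff Diagram for Nonconvex Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian designs with linear sparsity, the power and the false discovery proportion of the Lasso are known exactly, and so is the region they can occupy. The tools behind these results rely on convexity. We develop the corresponding theory for the global solutions of best subset selection, SCAD and MCP. Our main result is an exact Parisi-type formula for the smallest residual sum of squares among all vectors that have a prescribed joint empirical law with the true coefficients. It holds for every sampling ratio, every positive noise level and every prior with a finite second moment, and it reduces the power and the false discovery proportion of each method to a deterministic variational problem. We also determine the complete tradeoff diagram of the three methods. It is a polygon: the two constraints that Wang, Yang, Bu and Su added to the Lasso diagram survive without convexity, and there are no others.

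## 1 Introduction

Suppose that a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$ are related by
$$y=X\beta+z,$$
where $z$ is noise. We study estimators of the form
$$\widehat\beta\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+J(b)\tag{1}$$
for three nonconvex penalties $J$.

- **Best subset selection.** $J(b)=0$ if $b$ has at most $\lceil dp\rceil$ nonzero entries, and $J(b)=\infty$ otherwise.
- **SCAD** [11]. $J(b)=\sum_j\rho(|b_j|)$, where $\rho(0)=0$ and $\rho'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$.
- **MCP** [27]. The same, with $\rho'(t)=(\lambda-t/a)_+$.

The tuning parameters are $d$ in the first case, and $\lambda>0$ and $a>2$ in the other two. Let $T$ count the indices with $\widehat\beta_j\ne0$ and $\beta_j\ne0$, and let $V$ count those with $\widehat\beta_j\ne0$ and $\beta_j=0$. The true positive proportion and the false discovery proportion are
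$$\mathrm{TPP}=\frac{T}{\#\{j:\beta_j\ne0\}},\qquad \mathrm{FDP}=\frac{V}{\max\{T+V,1\}}.$$

The Lasso makes false discoveries however strong the signals are, and nonconvex penalties are the usual remedy. This raises two questions. What are their TPP and FDP in a given problem? Which pairs can they reach at all?

### 1.1 Prior Art and Our Contribution

Su, Bogdan and Candès [23] found a curve below which the Lasso's pair (TPP, FDP) cannot fall. They also showed that an $\ell_0$ penalty can select almost perfectly when the signals are very strong. Wang, Yang, Bu and Su [26] completed the Lasso diagram with two further constraints, and asked for the diagrams of other methods, SCAD among them. Later work treated SLOPE [6, 7], which is again convex. These tradeoff curves all rest on exact asymptotics for convex programs [4, 15, 25].

Much less is known about global minimizers of nonconvex criteria in this regime. Gordon's inequality [13] and its lifted versions [22] give one-sided bounds, and [20] bounds the error of exhaustive search. Exact formulas are available for the Bayes posterior [3], which has symmetries that (1) lacks. For (1) itself there are analyses of message passing algorithms and predictions by the nonrigorous replica method [5, 17, 21, 28], which include replica symmetry breaking.

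We prove a formula that allows any number of symmetry breaking steps (Theorem 1), and deduce the limiting behavior of the three methods (Theorem 2). To our knowledge, this is the first rigorous characterization of their global solutions that is valid for all priors and tuning parameters in this regime. We then find their complete diagram (Theorem 3).

The proof of Theorem 1 borrows from spin glass theory. It uses Guerra's interpolation [14] in the Poisson form of [12], the Aizenman–Sims–Starr scheme [1], Panchenko's ultrametricity theorem [18], and his device of fixing the empirical law of the spins [19]. The observation that makes these tools work here is that one row of the regression contributes a functional of Crisanti–Sommers type [10], which is convex in the overlap viewed as a random variable. Convexity along quantile paths is also used by Chen, Issa and Mourrat [8] for multi-species Ising models; see [16] for background.

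## 2 Main Results

Our assumptions are those of [26], with positive noise. The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$. The coefficients $\beta_j$ are i.i.d. copies of $\Pi$, where $\mathbb E\Pi^2<\infty$ and $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$. The noise is $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $X,\beta,z$ are independent.

Tuning parameters do not depend on $p$, and $0<d<\min\{1,\delta\}$. We take $\widehat\beta$ to be any minimizer of (1), chosen from the data, whose active columns are linearly independent. We write "w.h.p." for "with probability tending to one", $Z$ for a standard normal variable or vector, and $W_2$ for the Wasserstein distance.

### 2.1 The Exact Tradeoff without Convexity

For $b\in\mathbb R^p$, let $\pi_b$ be the empirical law of the pairs $(\beta_j,b_j)$. It determines the penalty, the TPP and the FDP. What remains is to find how small the residual can be when $\pi_b$ is given.

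Call the law $\pi$ of a pair $(U,B)$ *simple* if it has finite support and rational weights. Put $q=\mathbb E(U-B)^2/\delta$. A *scheme* $\mu$ consists of an integer $K\ge0$ and numbers
$$0\le q_0<\dots<q_K=q,\qquad 0<\mu_0<\dots<\mu_{K-1}.$$
We view it as the step function equal to $0$ on $[0,q_0)$ and to $\mu_k$ on $[q_k,q_{k+1})$. Set
$$\ell(s)=1+\int_s^q\mu,\qquad \kappa(s)=\frac{\sigma^2}{\ell(0)^2}+\int_0^s\frac1{\ell^2},\qquad \Theta(\mu)=q-\kappa(q)+\frac{2\sigma^2}{\ell(0)}+\int_0^q\frac1\ell .$$
For a function $f$, let $f_K=f$ and
$$f_k(h)=\frac1{\mu_k}\log\mathbb E\exp\Big\{\mu_kf_{k+1}\big(h+\sqrt{\kappa(q_{k+1})-\kappa(q_k)}\,Z\big)\Big\},\qquad \mathsf P[f]=\mathbb Ef_0\big(\sqrt{\kappa(q_0)}\,Z\big).\tag{2}$$
Finally, with the infimum over real functions $\psi$ on $\operatorname{supp}\pi$, let
$$\Gamma(\mu)=\inf_\psi\Big\{\mathbb E\psi(U,B)+\sum_u\pi(U=u)\,\mathsf P\Big[h\mapsto\max_{b:(u,b)\in\operatorname{supp}\pi}\big(h(u-b)-\psi(u,b)\big)\Big]\Big\}.$$

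**Definition 2.1.** For a simple law $\pi$, define
$$\mathrm{rss}_0(\pi)=\sup_\mu\Big\{\Theta(\mu)-\frac2\delta\,\Gamma(\mu)\Big\}.\tag{3}$$
For any law $\pi$ on $\mathbb R^2$ with finite second moments, define
$$\mathrm{rss}(\pi)=\lim_{\eta\downarrow0}\ \inf\{\mathrm{rss}_0(\pi'):\pi'\text{ simple},\ W_2(\pi',\pi)\le\eta\}.$$

Let $\mathcal C$ be the set of laws on $\mathbb R^2$ with finite second moments whose first marginal is the law of $\Pi$.

**Theorem 1 (The smallest residual).** *Let $\pi\in\mathcal C$ and $\eta>0$.*

*(a) W.h.p., some $b$ satisfies $W_2(\pi_b,\pi)\le\eta$ and $\|y-Xb\|^2/n\le\mathrm{rss}(\pi)+\eta$.*

*(b) For every $C$, there is a neighborhood $\mathcal O$ of $\pi$ in the weak topology such that, w.h.p., every $b$ with $\|b\|^2\le Cp$ and $\pi_b\in\mathcal O$ satisfies $\|y-Xb\|^2/n\ge\mathrm{rss}(\pi)-\eta$.*

The theorem involves no penalty, so it can be combined with any permutation invariant one. For SCAD and MCP, let $\mathcal J(\pi)=\mathbb E\rho(|B|)$. For best subset selection, let $\mathcal J(\pi)=0$ if $\pi(B\ne0)\le d$, and $\mathcal J(\pi)=\infty$ otherwise. Consider the problem
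$$\mathcal E^\star=\inf_{\pi\in\mathcal C}\Big\{\frac\delta2\,\mathrm{rss}(\pi)+\mathcal J(\pi)\Big\},\tag{4}$$
and let $\mathcal M$ be its set of minimizers.

**Theorem 2 (The exact tradeoff).** *For each of the three methods, $\mathcal M$ is nonempty, and the following hold in probability.*

*(a) The minimum of (1), divided by $p$, converges to $\mathcal E^\star$.*

*(b) The distance from $\pi_{\widehat\beta}$ to $\mathcal M$ tends to zero, in any metric for weak convergence.*

*(c) The distance from $(\mathrm{TPP},\mathrm{FDP})$ to the set*
$$\big\{\big(\pi(B\ne0\mid U\ne0),\ \pi(U=0\mid B\ne0)\big):\pi\in\mathcal M\big\}$$
*tends to zero.*

In particular, the TPP and FDP converge whenever (4) has a unique solution. We do not claim that it always does, since the minimizer of a nonconvex criterion may jump as the parameters vary.

To compare (3) with the convex theory, take $K=1$ and let $q_0\uparrow q$ with $\mu_0(q-q_0)$ held fixed. Optimizing over this product gives Gordon's bound
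$$\big(\sqrt{\sigma^2+q}-\delta^{-1}\max\mathbb E[Z(U-B)]\big)_+^2,$$
where the maximum is over couplings in which $Z$ is independent of $U$. This bound is not sharp for our problems. Let $\delta<1$ and choose $t$ with $\mathbb P(|Z|>t)=d$. If $d$ is close to $\delta$, then $\mathbb E[Z^2;|Z|>t]>\delta$, and the bound vanishes when $B$ is a large multiple of $-Z\,1\{|Z|>t\}$. Yet best subset selection has $\mathcal E^\star>0$, by Lemma 3.1 below.

### 2.2 The Complete Nonconvex Tradeoff Diagram

Fix $\delta$ and $\epsilon$. A point $(\mathrm{tpp},\mathrm{fdp})$ with $\mathrm{tpp}>0$ is *achievable* by a method if, for every $\eta>0$, some choice of $\Pi$, $\sigma$ and the tuning parameters puts $(\mathrm{TPP},\mathrm{FDP})$ within $\eta$ of it w.h.p.

**Definition 2.2.** The polygon $\mathcal P_{\epsilon,\delta}$ consists of the pairs satisfying
$$0<\mathrm{tpp}\le1,\qquad 0\le\mathrm{fdp}\le1-\epsilon,\qquad \frac\epsilon\delta\,\mathrm{tpp}+\mathrm{fdp}\le1 .$$

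**Theorem 3 (The complete nonconvex tradeoff diagram).** *For each of best subset selection, SCAD and MCP: (a) every achievable point lies in $\mathcal P_{\epsilon,\delta}$; (b) every point of $\mathcal P_{\epsilon,\delta}$ is achievable.*

The constraint $\mathrm{fdp}\le1-\epsilon$ says that the method is no worse than random selection. For the Lasso this is read off the state evolution [26], and here it needs a different argument. The polygon takes three shapes.

*Case 1.* If $\delta\ge1$, it is a rectangle.

*Case 2.* If $\epsilon<\delta<1$, one corner is cut off. At full power, the FDP ranges over $[0,1-\epsilon/\delta]$.

*Case 3.* If $\delta\le\epsilon$, the largest power is $\delta/\epsilon$, and it forces the FDP to vanish. Thus the line $\epsilon=\delta$ takes the place of the Donoho–Tanner transition.

## 3 Proofs

The letters $c,C$ denote positive constants that may change from line to line. W.h.p., $\|X\|_{\rm op}\le C$ and all columns $X_j$ have norm $1+o(1)$. We write $\widehat r=y-X\widehat\beta$. The next three lemmas are proved in Appendix A.

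**Lemma 3.1.** *For each $c>0$, there is $c'=c'(c,\delta)>0$ such that, w.h.p., every set $A$ with $|A|\le(1-c)n$ satisfies*
$$s_{\min}(X_A)\ge c',\qquad \operatorname{dist}(y,\operatorname{span}X_A)^2\ge c'\big(n\sigma^2+\|\beta_{A^c}\|^2\big).$$

**Lemma 3.2.** *For each method, a minimizer with linearly independent active columns exists. W.h.p., $\|\widehat\beta\|^2\le Cp$ and $cn\le\|\widehat r\|^2\le Cn$.*

**Lemma 3.3.** *For any family of unit vectors $e_i$ and numbers $d_i\le D$,*
$$\mathbb P\big(|\sup_i(e_i^\top Z-d_i)|\le\eta\big)\le C(D)\,\eta .$$

### 3.1 Proof of Theorem 1

Let $\pi$ be simple, and let $N$ be a multiple of the common denominator of its weights. Fix $\beta'\in\mathbb R^N$ whose empirical law is that of $U$. Let $\mathcal T_N(\pi)$ be the set of $b$ for which the pairs $(\beta'_j,b_j)$ have empirical law exactly $\pi$. The core of the paper is the following result, proved in Appendix B.

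**Proposition 3.4.** *If $X$ has $N$ columns and $n/N\to\delta$, then*
$$\min_{b\in\mathcal T_N(\pi)}\frac{\|z+X(\beta'-b)\|}{\sqrt n}\longrightarrow\sqrt{\mathrm{rss}_0(\pi)}\quad\text{in }L^2.$$
*Moreover, $\mathrm{rss}_0(\pi)$ is nondecreasing in $\sigma$.*

When $p$ is not a multiple of the denominator, we pad $\beta'$ and $b$ with boundedly many zeros.

*Part (a).* Choose a simple $\pi'$ with $W_2(\pi',\pi)\le\eta'$ and $\mathrm{rss}_0(\pi')\le\mathrm{rss}(\pi)+\eta'$. Order the entries of its vector $\beta'$ like those of $\beta$. Then $\|\beta-\beta'\|\le2\eta'\sqrt p$ w.h.p. For small $\eta'$, the minimizer in Proposition 3.4 has the required properties.

*Part (b).* The difficulty is that a few very large entries of $v=\beta-b$ can carry a positive share of its norm. We show that they act as additional noise. Condition on $\beta$, and note that $\|v\|^2\le Cp$.

For large $L$, choose a step function $x\mapsto[x]$ with finitely many jumps that vanishes for $|x|>L$ and satisfies $|[x]-x|\le1/L$ for $|x|\le L$. We can arrange that no jump is at an atom of $U$ or of $U-B$. The law $\pi^\circ$ of $([U],[U]-[U-B])$ tends to $\pi$ in $W_2$ as $L\to\infty$. Fix a simple law $\pi'$ with the same support, within $L^{-4}$ of $\pi^\circ$ in total variation. Choose $\mathcal O$ so that $\pi_b\in\mathcal O$ forces the empirical law of $([\beta_j],[\beta_j]-[v_j])$ to be within $L^{-4}$ of $\pi^\circ$ as well.

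Changing $O(p/L^4)$ entries of $[\beta]$ gives a vector $\beta'$ for $\pi'$ that does not depend on $b$. Changing $O(p/L^4)$ entries of $[v]$ then gives an element of $\mathcal V=\beta'-\mathcal T_N(\pi')$. Hence $[v]$ is within $C\sqrt p/L$ of $\mathcal V$.

Let $I=\{j:|v_j|>L\}$, and let $u$ be the restriction of $v$ to $I$. Then $\|v-[v]-u\|\le\sqrt p/L$ and $|I|\le Cp/L^2$. Taking a $(\sqrt p/L)$-net of the vectors $u$ for each $I$ gives at most $\exp(CpL^{-2}\log L)$ pairs $(I,u)$. For each pair, put
$$m(I,u)=\min\Big\{\frac{\|z+Xu+Xv'\|}{\sqrt n}:\ v'_I=0,\ \operatorname{dist}(v',\mathcal V)\le C\sqrt p/L\Big\}.$$

The vector $z+Xu$ is independent of $X_{I^c}$, and it is Gaussian noise of variance $\sigma^2+\|u\|^2/n\in[\sigma^2,C]$. The mean in Proposition 3.4 is $1$-Lipschitz in the noise level, so it converges uniformly over this range. The two claims of the proposition therefore give
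$$\mathbb E\,m(I,u)\ge\sqrt{\mathrm{rss}_0(\pi')}-C/L-o(1).$$
As a function of the underlying standard Gaussians, $m(I,u)$ is $(C/\sqrt n)$-Lipschitz, with $C$ independent of $L$. It thus falls $\eta'$ below its mean with probability at most $e^{-c\eta'^2n}$. For large $L$, a union bound shows that w.h.p. every $b$ under consideration satisfies
$$\|y-Xb\|/\sqrt n\ge\sqrt{\mathrm{rss}_0(\pi')}-2\eta'.$$
Also, $\mathrm{rss}_0(\pi')\ge\mathrm{rss}(\pi)-\eta'$ for large $L$. Taking $\eta'$ small completes the proof. ∎

### 3.2 Proof of Theorem 2

Weak convergence does not distinguish zero coefficients from tiny ones. The first part of the next lemma rules out tiny coefficients. The second part will give the upper edge of the diagram.

**Lemma 3.5.** *For each of the three methods,*

*(a) $\displaystyle\lim_{\xi\downarrow0}\limsup_{p\to\infty}\ p^{-1}\,\mathbb E\,\#\{j:0<|\widehat\beta_j|\le\xi\}=0$;*

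*(b) $\displaystyle\liminf_{p\to\infty}\ p^{-1}\,\mathbb E\big[(1-\epsilon)T-\epsilon V\big]\ge0$.*

*Proof.* The idea is that the columns which would be left unselected form, up to a small error, a symmetric convex set, even though $J$ is not convex.

Fix $j$. For $b\in\mathbb R^{p-1}$, let $r_b=y-X_{-j}b$, and write $J(b,t)$ for the penalty when the $j$th entry is $t$. Let $m_0$ be the minimum of (1) subject to that entry being zero, and set
$$\Delta(b,t)=\tfrac12\|r_b\|^2+J(b,t)-m_0\ge0 .$$
For $t>0$, the better of the two vectors $(b,\pm t)$ improves on $m_0$ by
$$t\Big(|X_j^\top r_b|-\frac t2\|X_j\|^2-\frac{\Delta(b,t)}t\Big).\tag{5}$$
Call $(b,t)$ *admissible* if $0<t\le L$, $\Delta(b,t)\le Lt$ and $L^{-1}\le\|r_b\|/\sqrt n\le L$. Define
$$M(x)=\sup_{(b,t)\text{ admissible}}\Big(|x^\top r_b|-\frac t2-\frac{\Delta(b,t)}t\Big),\qquad M_j=M(X_j).$$
The function $M$ is even and convex, and it depends only on $(y,X_{-j})$.

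Call a selected index $j$ *bad* if $(b,t)=(\widehat\beta_{-j},|\widehat\beta_j|)$ is not admissible, or if $|X_j^\top r_b|>L$. For this pair, (5) is nonnegative, so
$$\Delta(b,t)/t\le|X_j^\top r_b|\le|X_j^\top\widehat r|+|\widehat\beta_j|\,\|X_j\|^2 .$$
By Lemma 3.2 and Markov's inequality, for large $L$ there are w.h.p. at most $Cp/L^2$ bad indices.

Let $0<\eta<1$. On the event $|\|X_j\|^2-1|\le\eta/L$, the following hold.

1. If $M_j>\eta$, then $j$ is selected.
2. If $j$ is selected and not bad, then $M_j\ge-\eta$.
3. If in addition $|\widehat\beta_j|\le\eta^2/L$, then $M_j\le3\eta$.

The first two follow from (5). In the third, the optimal improvement is at most $L|\widehat\beta_j|\le\eta^2$. Suppose that an admissible pair $(b,t)$ has value above $3\eta$. Since $J(b,\cdot)$ is concave on $(0,\infty)$ and $\Delta\ge0$, the ratio $\Delta(b,t)/t$ is nonincreasing in $t$. Replacing $t$ by $\max\{t,\eta\}$ then makes (5) larger than $2\eta^2$, a contradiction.

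Given $(y,X_{-j},\beta)$, the column $X_j$ is Gaussian with mean and covariance
$$\frac{\beta_j(y-X_{-j}\beta_{-j})}{\beta_j^2+n\sigma^2}\qquad\text{and}\qquad\frac{\sigma^2}{\beta_j^2+n\sigma^2}\,I.\tag{6}$$
For fixed $\beta_j$, the mean has norm $O(n^{-1/2})$ w.h.p. So $M_j$ is a supremum of terms $s_i(e_i^\top Z-d_i)$, with $s_i\ge1/(2L)$ and $d_i\le C(L,\beta_j)$. Lemma 3.3 and dominated convergence give
$$\lim_{\eta\downarrow0}\limsup_{p\to\infty}\ \mathbb P(|M_j|\le3\eta)=0 .\tag{7}$$
Together with items 2 and 3, this proves (a) on letting $L\to\infty$.

The set $\{x:M(x)\le\eta\}$ is symmetric and convex. By Anderson's inequality [2], its probability under (6) can only increase if the mean is replaced by zero. For fixed $\beta_j$, two further replacements each cost $O(n^{-1/2})$ in total variation. We may replace the covariance in (6) by $I/n$. We may also replace the variance $\sigma^2+\beta_j^2/n$ of the entries of $y-X_{-j}\beta_{-j}$ by $\sigma^2$. What remains is the model with $\beta_j=0$. Hence
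$$\mathbb P(M_j>\eta\mid\beta_j\ne0)\ge\mathbb P(M_j>\eta\mid\beta_j=0)-o(1).$$
The law of $(M_j,\beta_j)$ does not depend on $j$, so items 1 and 2 give
$$\frac{\mathbb ET}p\ge\epsilon\,\mathbb P(M_j>\eta\mid\beta_j=0)-o(1),\qquad \frac{\mathbb EV}p\le(1-\epsilon)\,\mathbb P(M_j\ge-\eta\mid\beta_j=0)+\frac C{L^2}+o(1).$$
Part (b) follows from (7) on letting $\eta\downarrow0$ and then $L\to\infty$. ∎

*Proof of Theorem 2.* Take $\pi\in\mathcal C$ with $\mathcal J(\pi)<\infty$, and take $b$ from Theorem 1(a). For SCAD and MCP, $|J(b)/p-\mathcal J(\pi)|\le\lambda\eta$. For best subset selection, keeping the $\lceil dp\rceil$ entries of largest magnitude moves $b$ by at most $\eta\sqrt p$. In both cases it follows that the normalized minimum is at most $\mathcal E^\star+o_{\mathbb P}(1)$.

By Lemma 3.2, $\pi_{\widehat\beta}$ lies w.h.p. in any given neighborhood of the weakly compact set $\mathcal K=\{\pi\in\mathcal C:\mathbb EB^2\le C\}$. The functional $\mathcal J$ is weakly lower semicontinuous. By Theorem 1(b), each $\pi\in\mathcal K$ therefore has a neighborhood on which, w.h.p., the normalized objective is at least $\frac\delta2\mathrm{rss}(\pi)+\mathcal J(\pi)-\eta$ for all $b$ with $\|b\|^2\le Cp$. If $\mathcal J(\pi)=\infty$, a neighborhood of $\pi$ is infeasible for large $p$. A finite subcover proves (a).

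Each $\pi\in\mathcal K\setminus\mathcal M$ thus has an open neighborhood that w.h.p. does not contain $\pi_{\widehat\beta}$. Countably many of these cover $\mathcal K\setminus\mathcal M$. So every subsequential limit in law $\pi_\infty$ of $\pi_{\widehat\beta}$ lies in $\mathcal M$ almost surely. This shows that $\mathcal M$ is nonempty and proves (b).

Pass to a further subsequence along which $(\pi_{\widehat\beta},T/p,(T+V)/p)$ converges in law. The sets $\{U\ne0,B\ne0\}$ and $\{B\ne0\}$ are open, so the last two limits are at least their masses under $\pi_\infty$. Apply Lemma 3.5(a), together with the portmanteau theorem for the closed sets $\{|U|\ge\xi,|B|\ge\xi\}$ and $\{|B|\ge\xi\}$. Letting $\xi\downarrow0$ gives the reverse inequalities in expectation. So equality holds almost surely.

It remains to check that $\pi(B\ne0)>0$ on $\mathcal M$. By Theorem 1(a), the law with $B\equiv0$ has value at least $\lim\|y\|^2/(2p)$ in (4). Let $s$ be $X^\top y$ soft-thresholded at a large constant level. It is feasible, and $\|s\|^2\ge cp$ w.h.p. The vector $s/\|X\|_{\rm op}^2$ has objective at most $\|y\|^2/2-\|s\|^2/(2\|X\|_{\rm op}^2)$. So that law is not a minimizer, and (c) follows. ∎

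### 3.3 Proof of Part (a) of Theorem 3

The active columns are independent, so $T+V\le n$ and hence $T/n+\mathrm{FDP}\le1$. This gives the last constraint of Definition 2.2. Next,
$$(1-\epsilon)T-\epsilon V=(T+V)(1-\epsilon-\mathrm{FDP}).$$
If a point with $\mathrm{tpp}>0$ and $\mathrm{fdp}>1-\epsilon$ were achievable, then for some choice of parameters this quantity would be at most $-cp$ w.h.p. That contradicts Lemma 3.5(b). ∎

### 3.4 Proof of Part (b) of Theorem 3

It suffices to reach interior points of the polygon. Given such a point, put
$$d=\frac{\epsilon\,\mathrm{tpp}}{1-\mathrm{fdp}},\qquad\varphi=\frac{d\cdot\mathrm{fdp}}{1-\epsilon},\qquad\epsilon'=\epsilon\,\frac{\mathrm{tpp}-\varphi}{1-\varphi}.$$
Then $0<\varphi<\mathrm{tpp}$ and $0<\epsilon'<\epsilon$. Moreover,
$$\epsilon'+(\epsilon-\epsilon')\varphi=\epsilon\,\mathrm{tpp},\qquad \epsilon'+(1-\epsilon')\varphi=d<\min\{1,\delta\}.$$

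As in [23], we mix strong and weak signals. Let $\sigma=1$. Let $\Pi$ equal a large number $H$ with probability $\epsilon'$, and a small number $\omega\le1$ with probability $\epsilon-\epsilon'$. Let $S$ be the set of strong signals and $\widehat S$ the selected set.

For small $\omega$, no method can separate weak signals from nulls. To see this, set $\omega=0$ but keep the labels. Given $S$, the labels outside $S$ are i.i.d. and independent of the data. By Hoeffding's inequality, the number of selected weak signals is within $\eta p$ of $\frac{\epsilon-\epsilon'}{1-\epsilon'}|\widehat S\setminus S|$, except with probability $2e^{-2\eta^2p}$. Under the true $\omega$, the log likelihood ratio against $\omega=0$ is at most $C\omega p$ w.h.p. So the same conclusion holds w.h.p. once $C\omega<\eta^2$.

It is therefore enough to make both
$$|S\setminus\widehat S|/p\qquad\text{and}\qquad\big|\,|\widehat S\setminus S|/p-(1-\epsilon')\varphi\,\big|\tag{8}$$
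arbitrarily small w.h.p.

*Best subset selection.* Use the size $\lceil dp\rceil$. Almost surely, exactly this many variables are selected. The set $S$ is feasible w.h.p., so $\|\widehat r\|^2\le Cp$ with $C$ independent of $H$. Lemma 3.1 gives $H^2|S\setminus\widehat S|\le Cp$. So (8) is small for large $H$.

*SCAD and MCP.* We compare with a Lasso that leaves $S$ unpenalized. Put $y^\circ=X_S\beta_S+z$, and let $b^\circ$ minimize
$$\mathcal L(b)=\tfrac12\|y^\circ-Xb\|^2+\lambda\|b_{S^c}\|_1 ,$$
with residual $r^\circ$. After projecting out $X_S$, this is a Lasso with a Gaussian design and a pure noise response. Its sampling ratio is $(\delta-\epsilon')/(1-\epsilon')>\varphi$.

Define $\alpha$ by $\mathbb P(|Z|>\alpha)=\varphi$. By the limit laws of the Lasso and of its subgradient [15], there are $\lambda,\tau>0$ with the following property. Over $j\notin S$, the empirical law of $|b_j^\circ|$ converges to that of $\tau(|Z|-\alpha)_+$, and the empirical law of $|X_j^\top r^\circ|$ converges to that of $\lambda\min\{|Z|/\alpha,1\}$. Fix this $\lambda$.

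Both penalties satisfy $\lambda-t/a\le\rho'(t)\le\lambda$, and both equal a constant $\rho_\infty\ge a\lambda^2/2$ for $t\ge a\lambda$. We claim that, for large $a$ and then large $H$, w.h.p.
$$\mathcal L(\widehat\beta)-\mathcal L(b^\circ)\le\vartheta p,\qquad\vartheta=C(1/a+\omega).\tag{9}$$

Evaluating (1) at $\beta_S$ shows that its minimum is at most $\rho_\infty|S|+Cp$. So $E=\{j:|\widehat\beta_j|>a\lambda\}$ has size at most $dp$ for large $a$, and $\operatorname{dist}(y,\operatorname{span}X_E)^2\le C(a)p$. Lemma 3.1 gives $H^2|S\setminus E|\le C(a)p$. Choose $H$ so that $\rho_\infty|S\setminus E|\le p/a$. This makes the first quantity in (8) small, and it gives
$$\tfrac12\|\widehat r\|^2+\sum_{j\notin S}\rho(|\widehat\beta_j|)\le Cp,$$
with $C$ independent of $a$ and $H$. For a large constant $t$, the set $S\cup\{j:|\widehat\beta_j|>t\}$ then has size at most $dp$. Lemma 3.1, applied to this set, gives $\|\widehat\beta-\beta\|^2\le Cp$, again uniformly in $a$ and $H$.

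Now compare the values of (1) at $\widehat\beta$ and $b^\circ$, using $\lambda t-t^2/(2a)\le\rho(t)\le\lambda t$. This proves (9) with $y$ in place of $y^\circ$. Both residuals are $O(\sqrt p)$ and $\|y-y^\circ\|\le C\omega\sqrt p$, so (9) itself follows.

By the optimality conditions for $b^\circ$, the left side of (9) equals
$$\tfrac12\|X(\widehat\beta-b^\circ)\|^2+\sum_{j\notin S}\big(\lambda|\widehat\beta_j|-\widehat\beta_jX_j^\top r^\circ\big),$$
and every term is nonnegative. Let $G=\{j\notin S:|X_j^\top r^\circ|\ge\lambda-\eta\}$. For small $\eta$, the ratio $|G|/p$ is close to $(1-\epsilon')\varphi$. Outside $S\cup G$, the vector $b^\circ$ vanishes, and $\widehat\beta$ has $\ell_1$ norm at most $\vartheta p/\eta$.

Lemma 3.1, applied to $S\cup G\cup\{j:|\widehat\beta_j|>1\}$, now gives $\|\widehat\beta-b^\circ\|^2\le C\vartheta p/\eta$. So all but $C\vartheta p/\eta^3$ of the indices with $|b_j^\circ|\ge\eta$ are selected.

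Conversely, a selected index satisfies $|X_j^\top\widehat r|=\rho'(|\widehat\beta_j|)$. If it lies outside $S\cup G$ and $a\ge2/\eta$, then either $|\widehat\beta_j|>1$ or $|X_j^\top(\widehat r-r^\circ)|\ge\eta/2$. There are at most $C\vartheta p/\eta^2$ such indices. Taking $\eta$ small and then $\vartheta$ small makes the second quantity in (8) small. ∎

## 4 Conclusions and Future Works

The global solutions of best subset selection, SCAD and MCP are governed by the single functional (3). Their common tradeoff diagram is the Lasso diagram of [26] with its lower boundary removed.

Three questions remain open. First, we do not know for which parameters (4) has a unique solution. Second, our proof of Theorem 3(b) tunes both $\lambda$ and $a$. If $a$ is fixed in advance, part (a) still applies, but jumps of the minimizer might leave holes in the polygon. Third, our results concern global minimizers, and it would be valuable to know when efficient algorithms reach the value (4).

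# Appendices

## A Basic Lemmas

*Proof of Lemma 3.1.* For fixed $A$, we have $\mathbb P(s_{\min}(X_A)\le t)\le(C(c)t)^{n-|A|+1}$ [9]. Given $\beta$, the squared distance has the law of $(\sigma^2+\|\beta_{A^c}\|^2/n)\chi^2_{n-|A|}$. For small $c'$, each inequality therefore fails with probability at most $3^{-p}$. There are at most $2^p$ sets $A$. ∎

*Proof of Lemma 3.2.* If the active columns of $b$ are dependent, move $b$ along a kernel direction of those columns, staying in its closed orthant. The penalty is concave and nonnegative on this segment or ray, so it is smallest at an endpoint, where one more entry vanishes. We may thus restrict (1) to independent supports, on each of which the problem is coercive. This proves existence.

Comparison with $b=0$ gives $\|\widehat r\|\le\|y\|$. For best subset selection, and whenever $\delta>1$, the support has size at most $(1-c)n$. Lemma 3.1 then gives the other two bounds.

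Now consider SCAD or MCP with $\delta\le1$, and let $\rho_\infty=\sup\rho$. We first show that the minimum is at most $(1-c)n\rho_\infty$. Fit least squares on a fixed set $A$ of $\lfloor(1-\theta)n\rfloor$ columns. The residual sum of squares is at most $C\theta n$. The estimation error is rotationally invariant, and its entries are asymptotically $\mathcal N(0,\tilde\sigma^2/\theta)$ with $\sigma^2\le\tilde\sigma^2\le C$.

Fix $\eta>0$ such that $\|X\|_{\rm op}^2\eta^2\le\rho_\infty$ w.h.p. For small $\theta$, the number $k$ of fitted coefficients in $[-\eta,\eta]$ is at least $c\eta\sqrt\theta\,n$. Setting them to zero gives an objective of at most
$$C\theta n+\tfrac12\rho_\infty k+\rho_\infty(n-k).$$
For small $\theta$, this is at most $(1-c)n\rho_\infty$.

Hence, for some $t<a\lambda$ close to $a\lambda$, the set $E=\{j:|\widehat\beta_j|>t\}$ has size at most $(1-c)n$. Since $\|X_E\widehat\beta_E\|\le C\sqrt p$, Lemma 3.1 gives $\|\widehat\beta\|^2\le Cp$. Every active index outside $E$ satisfies $|X_j^\top\widehat r|\ge\rho'(t)>0$, so there are at most $C\|\widehat r\|^2$ of them. Either $C\|\widehat r\|^2\ge cn/2$, or the support has size at most $(1-c/2)n$ and Lemma 3.1 bounds $\|\widehat r\|^2$ from below. ∎

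*Proof of Lemma 3.3.* This is a form of Nazarov's anti-concentration argument. By monotone approximation, we may assume that the family is finite and the $e_i$ are distinct. We may also assume $\eta\le1$ and $D\ge0$.

Let $F$ be the set of $x$ with $|\max_i(e_i^\top x-d_i)|\le\eta$, and let $i(x)$ be the first maximizing index. For $0\le s\le1$, the map $x\mapsto x+se_{i(x)}$ raises the maximum by exactly $s$ and preserves $i(x)$. It is therefore an injective piecewise translation. On $F$, it multiplies the Gaussian density by at least $e^{-D-2}$. The images of $F$ for $s=0,3\eta,6\eta,\dots$ are disjoint, so $\mathbb P(Z\in F)\le3\eta e^{D+2}$. ∎

## B Interpolation and Cavity Lemmas

This appendix proves Proposition 3.4. Fix a simple law $\pi$. If $q=0$, both sides equal $\sigma$, so assume $q>0$. For $b\in\mathcal T_N=\mathcal T_N(\pi)$, write $v=\beta'-b$, and define the overlap
$$R(b^1,b^2)=\frac{v^1\cdot v^2}{\delta N}.$$
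Note that $R(b,b)=q$ for every $b$. A *row* is a centered Gaussian process $g(b)$ with covariance $\sigma^2+R$. For $\gamma>0$, let
$$F_N=\frac1{\gamma N}\,\mathbb E\log\sum_{b\in\mathcal T_N}\exp\Big(-\frac\gamma2\sum_{i\le\mathsf n}g_i(b)^2\Big),$$
where the $g_i$ are independent rows and $\mathsf n$ is Poisson with mean $\delta N$. Brackets $\langle\cdot\rangle$ denote the average over independent samples $b^1,b^2,\dots$ from the Gibbs measure under discussion. We put $\Lambda=\log|\operatorname{supp}\pi|$.

### B.1 Standard Facts

**(F1) Cascades** ([18, Chapters 2–4]; [24, Chapter 14]). A scheme with $\max\mu<\gamma$ corresponds to the law $\zeta$ on $\{q_0,\dots,q_K\}$ with $\zeta([0,q_k])=\mu_k/\gamma$ for $k<K$. Such laws are dense among all laws on $[0,q]$. The Ruelle cascade of $\zeta$ is a random probability vector $(w_\alpha)_{\alpha\in\mathbb N^K}$. Its overlap is $\bar R(\alpha,\alpha')=q_k$, where $k$ is the length of the common prefix of $\alpha$ and $\alpha'$.

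For a nondecreasing function $c\ge0$, a *field with profile $c$* is a centered Gaussian process with covariance $c(\bar R)$, built from independent increments along the tree. Let $Y$ be a vector of independent fields. Let $f$ be continuous, with $-C(1+|h|^2)\le f(h)\le C(1+|h|)$. Run the recursion (2) with each coordinate using its own profile in place of $\kappa$. Then
$$\gamma^{-1}\,\mathbb E\log\sum_\alpha w_\alpha e^{\gamma f(Y(\alpha))}=\mathsf P[f].$$
Given the root increments, the variance of this logarithm is bounded by a constant depending only on $\zeta$.

Sample $\alpha,\alpha'$ with probabilities proportional to $w_\alpha e^{\gamma f(Y(\alpha))}$, and average over all randomness. Then $\bar R$ has law $\zeta$. Given $\bar R=q_k$, the vectors $Y(\alpha),Y(\alpha')$ are the endpoints of two copies of a Markov chain, which agree up to step $k$ and are independent afterwards. The chain starts from the Gaussian in (2). Its transition from $h$ at step $i$ to $h'$ at step $i+1$ is the Gaussian one, weighted by $\exp\{\mu_i(f_{i+1}(h')-f_i(h))\}$.

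By (2), $\mathsf P$ is monotone, and it is additive over functions of disjoint sets of coordinates. For such a sum, the corresponding chains are independent.

**(F2) Ultrametricity** ([18, Theorems 3.2, 2.13, 2.14, 2.16 and 2.17]; the configuration space enters only through the constancy of $R(b,b)$). To a random Hamiltonian on $\mathcal T_N$, add the independent perturbation
$$N^{1/3}\sum_{k\ge1}2^{-k}x_kH_k(b).$$
Here the $H_k$ are independent centered Gaussian processes with covariance $(R/q)^k$, and the $x_k$ are i.i.d. uniform on $[1,2]$. Suppose that the log partition function has variance $O(N)$ for fixed $x$, uniformly over $x\in[0,3]^{\mathbb N}$. Then there are laws $\zeta_{N,x}$ as in (F1) with the following property. In probability over $x$, the weak distance between the law of $(R(b^i,b^j))_{i,j\ge1}$ under $\mathbb E\langle\cdot\rangle$ and the law of the overlap array of the $\zeta_{N,x}$-cascade tends to zero.

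We include this perturbation in every Hamiltonian below, and we average over $x$ at the end. It changes $F_N$ by $o(1)$.

The variance condition holds in each of our uses. Gaussian terms have variance $O(N)$, so Gaussian concentration applies. By Jensen's inequality, adding a row changes the logarithm by an amount between $-\frac\gamma2\langle g^2\rangle$ and $0$, so the Poincaré inequality for Poisson processes gives $O(N)$. The cascade weights contribute $O(1)$, by (F1).

**(F3) Continuity** (the argument of [18, Theorem 1.3]). Given a Gibbs measure, introduce finitely many new independent Gaussian processes with bounded covariance kernels. Consider Gibbs averages of continuous functions of these processes and kernels, of at most exponential growth. They are uniformly approximated in $L^2$ by averages over finitely many samples. Their joint law therefore depends uniformly continuously on the law of the array of kernel values.

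The same holds for the expected logarithms and ratios used below, because these are uniformly integrable. For logarithms, this follows from Jensen's inequality. For ratios, let $G$ be the sum of the squares of the new rows. Chebyshev's association inequality gives $\langle G^ke^{-\gamma G/2}\rangle/\langle e^{-\gamma G/2}\rangle\le\langle G^k\rangle$.

### B.2 The Contribution of One Row

For a random variable $R\in[-q,q]$, define
$$\ell_R(s)=1+\gamma\big(q-\mathbb E\max\{R,s\}\big),\qquad A(R)=\frac{\sigma^2}{\ell_R(0)}+\int_0^q\frac{ds}{\ell_R(s)}.$$
If $\bar R$ has the law $\zeta$ of a scheme $\mu$, then $\ell_{\bar R}=\ell$.

**Lemma B.1.** *Let $g$ be a field with profile $\sigma^2+s$ on the cascade of $\zeta$.*

*(a) $\gamma^{-1}\mathbb E\log\sum_\alpha w_\alpha e^{-\gamma g(\alpha)^2/2}=-A(\bar R)/2$.*

*(b) Under these tilted weights, $\mathbb E[g(\alpha)g(\alpha')\mid\bar R]=\kappa(\bar R)$ and $\mathbb Eg(\alpha)^2=\kappa(q)$.*

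*(c) For every coupling of $\bar R$ with a random variable $R\in[-q,q]$,*
$$A(R)+\gamma\big(q\kappa(q)-\mathbb E[R\,\kappa(\bar R)]\big)\ge\Theta(\mu).$$

*Proof.* For $f(h)=-h^2/2$, Gaussian integration and backward induction give
$$f_k(h)=-\frac{h^2}{2\ell(q_k)}-\frac12\int_{q_k}^q\frac1\ell .$$
Averaging $f_0$ over $\mathcal N(0,\sigma^2+q_0)$ gives (a).

Write $\ell_k=\ell(q_k)$. Given $h_k$, the next state of the chain has mean $h_k\ell_{k+1}/\ell_k$ and variance $(q_{k+1}-q_k)\ell_{k+1}/\ell_k$. So $h_k/\ell_k$ is a martingale. Its initial variance is $\kappa(q_0)$, and its increments have variances
$$\frac{q_{k+1}-q_k}{\ell_k\ell_{k+1}}=\kappa(q_{k+1})-\kappa(q_k).$$
Since $\ell_K=1$, this gives (b).

For (c), we have $\max\{R,s\}-\max\{\bar R,s\}\ge1\{\bar R\ge s\}(R-\bar R)$. Convexity of $t\mapsto1/t$ then gives
$$\frac1{\ell_R(s)}\ge\frac1{\ell(s)}+\frac\gamma{\ell(s)^2}\,\mathbb E\big[1\{\bar R\ge s\}(R-\bar R)\big].$$
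Integrate over $s$, and add $\sigma^2$ times the case $s=0$. The result is
$$A(R)\ge A(\bar R)+\gamma\,\mathbb E[\kappa(\bar R)(R-\bar R)].$$
Finally, since $\mu=-\ell'$ and $\kappa'=\ell^{-2}$, integration by parts gives
$$\gamma\big(q\kappa(q)-\mathbb E[\bar R\kappa(\bar R)]\big)=\int_0^q\mu(s)\,(s\kappa(s))'\,ds=q-\kappa(q)+\frac{\sigma^2}{\ell(0)}=\Theta(\mu)-A(\bar R).\qquad∎$$

### B.3 The Contribution of the Coefficients

Let $Y$ consist of $N$ independent fields with profile $\kappa$. Define
$$\Gamma_N(\mu)=\frac1N\,\mathsf P\Big[h\mapsto\max_{b\in\mathcal T_N}h\cdot v\Big],\qquad\widetilde\Gamma_N(\mu)=\frac1{\gamma N}\,\mathbb E\log\sum_\alpha w_\alpha\sum_{b\in\mathcal T_N}e^{\gamma Y(\alpha)\cdot v}.$$
By (F1), $\Gamma_N\le\widetilde\Gamma_N\le\Gamma_N+\Lambda/\gamma$.

**Lemma B.2.** *For every scheme, $\Gamma_N(\mu)\le\Gamma(\mu)$ and $\Gamma_N(\mu)\to\Gamma(\mu)$.*

*Proof.* Write $\Gamma(\mu)=\inf_\psi\{\mathbb E_\pi\psi+\Psi(\psi)\}$, where $\Psi(\psi)$ is the sum over $u$ in its definition. For every $\psi$,
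$$\max_{b\in\mathcal T_N}h\cdot v\le N\,\mathbb E_\pi\psi+\sum_j\max_{b_j}\big(h_jv_j-\psi(\beta_j',b_j)\big).$$
Additivity of $\mathsf P$ gives the first claim.

Keep $\mu$ and $\kappa$ fixed. Let $\mathcal Q$ be the polytope of laws on $\operatorname{supp}\pi$ with the same first marginal as $\pi$. Define $\Gamma_N(\pi')$ for rational $\pi'\in\mathcal Q$ by using $\mathcal T_N(\pi')$. The product $\mathcal T_N(\pi')\times\mathcal T_{N'}(\pi'')$ is contained in the class of the corresponding mixture. So $N\Gamma_N(\pi')$ is superadditive, and
$$\Gamma_\infty(\pi')=\lim_N\Gamma_N(\pi')=\sup_N\Gamma_N(\pi')$$
exists. It is bounded above, and it is concave for rational mixtures.

Its concave envelope on $\mathcal Q$ agrees with it at rational points, because a linear program over a rational polytope has a rational optimizer. Since $\pi$ lies in the relative interior of $\mathcal Q$, the envelope has a supergradient $\psi$ there. That is,
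$$\Gamma_\infty(\pi')-\mathbb E_{\pi'}\psi\le\Gamma_\infty(\pi)-\mathbb E_\pi\psi\qquad\text{for all rational }\pi'\in\mathcal Q.$$

Now $N\Psi(\psi)$ is $\mathsf P$ applied to the maximum, over the $N^{O(1)}$ possible empirical laws $\pi'$, of the functions $\max_{\mathcal T_N(\pi')}h\cdot v-N\mathbb E_{\pi'}\psi$. Moving this maximum outside step $k$ of (2) costs $O(\log N)/\mu_k$. Moving it outside the final expectation costs $O(\sqrt{N\log N})$ by Gaussian concentration, since all the functions are $O(\sqrt N)$-Lipschitz. Dividing by $N$ and letting $N\to\infty$ gives $\Psi(\psi)\le\Gamma_\infty(\pi)-\mathbb E_\pi\psi$, as required. ∎

### B.4 The Interpolation Bound

**Lemma B.3.** *For every scheme with $\max\mu<\gamma$,*
$$\limsup_NF_N\le\Gamma(\mu)-\frac\delta2\Theta(\mu)+\frac\Lambda\gamma .$$
*Moreover, if $\sigma'\ge\sigma$, then $F_N(\sigma')\le F_N(\sigma)+o(1)$.*

*Proof.* Let $\mathsf n_t$ be Poisson with mean $t\delta N$, and set
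$$\phi(t)=\frac1{\gamma N}\,\mathbb E\log\sum_{\alpha,b}w_\alpha\exp\Big(-\frac\gamma2\sum_{i\le\mathsf n_t}g_i(b)^2+\gamma\sqrt{1-t}\,Y(\alpha)\cdot v\Big).$$
Then $\phi(1)=F_N$ and $\phi(0)=\widetilde\Gamma_N(\mu)+o(1)$. Differentiating the Poisson weights and using Gaussian integration by parts, we obtain
$$\phi'(t)=\frac\delta\gamma\,\mathbb E\log\big\langle e^{-\gamma g(b)^2/2}\big\rangle-\frac{\gamma\delta}2\Big(q\kappa(q)-\mathbb E\big\langle R\,\kappa(\bar R)\big\rangle\Big),$$
where $g$ is a new row.

By (F1), applied conditionally on the rows and the perturbation, $\bar R$ has law $\zeta$ under $\mathbb E\langle\cdot\rangle$. By (F2) for the marginal Gibbs measure of $b$, together with (F3) and Lemma B.1(a), the first term equals $-\frac\delta2A(R)+o(1)$. Lemma B.1(c) now gives $\phi'(t)\le-\frac\delta2\Theta(\mu)+o(1)$. The error is bounded and tends to zero for each $t$. Integrating and using Lemma B.2 proves the first claim.

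For the second, interpolate using a Poisson$(t\delta N)$ number of rows with noise level $\sigma'$ and a Poisson$((1-t)\delta N)$ number with noise level $\sigma$. The same evaluation shows that the derivative is
$$-\frac{\delta(\sigma'^2-\sigma^2)}{2\ell_R(0)}+o(1)\le o(1).\qquad∎$$

### B.5 The Cavity Bound

In the system of size $N$, define the overlap of the residuals by
$$S(b^1,b^2)=\frac1{\delta N}\sum_{i\le\mathsf n}g_i(b^1)g_i(b^2).$$
By the operator norm bound for Gaussian matrices, $\max_bS(b,b)$ has bounded moments of all orders and is at most a constant w.h.p. In this subsection, $\mu$ and $\kappa$ are those of the law $\zeta_{N,x}$ from (F2). We set $\kappa(s)=\kappa(0)$ for $s<0$. These functions $\kappa$ are uniformly bounded and $1$-Lipschitz.

**Lemma B.4.** *In probability over $x$,*
$$\mathbb E\big\langle\big(S(b^1,b^2)-\kappa(R(b^1,b^2))\big)^2\big\rangle\to0,\qquad\mathbb E\big\langle\big(S(b,b)-\kappa(q)\big)^2\big\rangle\to0 .$$

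*Proof.* Let $\langle\cdot\rangle_k$ be the Gibbs average after adding $k$ new rows $\tilde g_1,\dots,\tilde g_k$. The Mecke formula for Poisson processes gives
$$\mathbb E\langle S\kappa(R)\rangle=\mathbb E\big\langle\tilde g_1(b^1)\tilde g_1(b^2)\kappa(R)\big\rangle_1,\qquad\mathbb E\langle S^2\rangle=\mathbb E\Big\langle\prod_{i=1}^2\tilde g_i(b^1)\tilde g_i(b^2)\Big\rangle_2+O(1/N).$$
By (F2) and (F3), the right sides may be evaluated on the cascade, with error $o(1)$. There, the two rows are independent given $\bar R$, by (F1). By Lemma B.1(b), both expressions equal $\int\kappa^2\,d\zeta_{N,x}+o(1)$, and so does $\mathbb E\langle\kappa(R)^2\rangle$. Expanding the square proves the first claim. The second follows in the same way with one sample. ∎

**Lemma B.5.** $\displaystyle\liminf_NF_N\ge-\frac\delta2\,\mathrm{rss}_0(\pi)$.

*Proof.* Fix a multiple $M$ of the denominator of $\pi$, and let $D_N=(N+M)F_{N+M}-NF_N$. By telescoping, $\liminf F_N\ge M^{-1}\liminf D_N$.

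To bound $D_N$ from below, restrict the larger system to pairs $(b,b')\in\mathcal T_N\times\mathcal T_M$. On this set, the covariance of its perturbation differs from that of the size $N$ perturbation by $O(N^{-1/3})$. By Gaussian interpolation, we may replace the former by the latter at a cost $o(1)$.

Put $\theta=M/(N+M)$. A row of the larger system has the law of
$$\sqrt{1-\theta}\,g(b)+\sqrt\theta\,g'(b'),$$
where $g$ and $g'$ are independent rows on $\mathcal T_N$ and $\mathcal T_M$. There are $\mathsf n+\mathsf n'$ rows, where $\mathsf n'$ is an independent Poisson variable with mean $\delta M$. By (F3), the last $\mathsf n'$ may be replaced by rows $\tilde g_i(b)$ on $\mathcal T_N$ at a cost $o(1)$. The squares of the first $\mathsf n$ sum to
$$\sum_ig_i(b)^2-\theta\delta N\,S(b,b)+2\sqrt{\theta(1-\theta)}\sum_ig_i(b)g_i'(b')+\theta\sum_ig_i'(b')^2 .$$

Here $\theta\delta N\to\delta M$. The last term tends to $\delta M(\sigma^2+q)$ in $L^1$, uniformly over the finite set $\mathcal T_M$. For the cross term, write
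$$g_i'(b')=\sigma Z_{i0}+(\delta M)^{-1/2}\sum_{j=1}^MZ_{ij}v_j',\qquad h_j(b)=-(\delta N)^{-1/2}\sum_{i\le\mathsf n}Z_{ij}\,g_i(b).$$
Given the system of size $N$, the processes $h_0,\dots,h_M$ are independent and Gaussian with covariance $S$. With $h=(h_1,\dots,h_M)$, we conclude that
$$D_N\ge\gamma^{-1}\,\mathbb E\log\big\langle e^{\gamma\Xi(b)}\big\rangle-o(1),$$
where
$$\Xi(b)=\frac{\delta M}2\big(S(b,b)-\sigma^2-q\big)+\sigma\sqrt{\delta M}\,h_0(b)+\frac1\gamma\log\sum_{b'\in\mathcal T_M}e^{\gamma h(b)\cdot v'}-\frac12\sum_{i\le\mathsf n'}\tilde g_i(b)^2 .$$

By (F2) and Lemma B.4, the joint array of $(R,S)$ is asymptotically the array $(\bar R,\kappa(\bar R))$ of the cascade. By (F3), we may evaluate the expected logarithm there. The $h_j$ become fields with profile $\kappa$, and the four terms of $\Xi$ contribute additively.

A linear function $h_0\mapsto ch_0$ contributes $\frac{c^2}2\int\mu\,d\kappa=\frac{c^2}2(1-1/\ell(0))$. Using also Lemma B.1(a), the total is
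$$\frac{\delta M}2\big(\kappa(q)-\sigma^2-q\big)+\frac{\delta M\sigma^2}2\Big(1-\frac1{\ell(0)}\Big)+M\widetilde\Gamma_M(\mu)-\frac{\delta M}2A(\bar R)=M\Big(\widetilde\Gamma_M(\mu)-\frac\delta2\Theta(\mu)\Big).$$
Therefore, for every $M$,
$$\liminf_NF_N\ge\inf_{\max\mu<\gamma}\Big\{\widetilde\Gamma_M(\mu)-\frac\delta2\Theta(\mu)\Big\}.\tag{10}$$

It remains to let $M\to\infty$ inside the infimum. Place two laws $\zeta_1,\zeta_2$ on a common cascade by refining their quantile functions $\zeta_1^{-1},\zeta_2^{-1}$. Gaussian interpolation and (F1) give
$$\big|\widetilde\Gamma_M(\zeta_1)-\widetilde\Gamma_M(\zeta_2)\big|\le\frac{\gamma\delta q}2\Big(|\kappa_1(q)-\kappa_2(q)|+\int_0^1\big|\kappa_1\circ\zeta_1^{-1}-\kappa_2\circ\zeta_2^{-1}\big|\Big).$$
Since $\ell_i\ge1$ and $\|\ell_1-\ell_2\|_\infty\le\gamma W_1(\zeta_1,\zeta_2)$, the expression in braces in (10) is Lipschitz in $W_1$, uniformly in $M$. The laws on $[0,q]$ form a totally bounded set. So the infimum can be restricted to a finite net, with an error that is small uniformly in $M$. On that net, $\liminf_M\widetilde\Gamma_M\ge\Gamma$ by Lemma B.2. Hence
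$$\liminf_NF_N\ge\inf_\mu\Big\{\Gamma(\mu)-\frac\delta2\Theta(\mu)\Big\}=-\frac\delta2\,\mathrm{rss}_0(\pi).\qquad∎$$

*Proof of Proposition 3.4.* Let $e_N(k)=\mathbb E\min_{b\in\mathcal T_N}\sum_{i\le k}g_i(b)^2$. Evaluating a new row at the previous minimizer shows that
$$0\le e_N(k+1)-e_N(k)\le\sigma^2+q .$$
So replacing $\mathsf n$ by $n$ changes the expected minimum by $o(N)$. Since $\log|\mathcal T_N|\le N\Lambda$,
$$-\frac{e_N(n)}{2N}-o(1)\le F_N\le-\frac{e_N(n)}{2N}+\frac\Lambda\gamma+o(1).$$

Apply Lemmas B.3 and B.5, and let $\gamma\to\infty$. Every scheme is eventually allowed in Lemma B.3, so $e_N(n)/n\to\mathrm{rss}_0(\pi)$. The second claim of Lemma B.3 shows that this limit is nondecreasing in $\sigma$.

After $X$ is rescaled by $\sqrt{n/(\delta N)}\to1$, the entries of $z+Xv$ are independent rows. Finally, the minimal norm is a $\sqrt{\sigma^2+q}$-Lipschitz function of standard Gaussians, so its variance is bounded. This gives the convergence in $L^2$. ∎
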